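# A Short Proof of Harmonic-Mean Majorization for Nuclear Norm IRLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) minimizes a smoothed nuclear norm through a sequence of quadratic models. The main theorem of Kümmerle, Masak and Stöger (2026) states that the model with harmonic-mean weights lies above the objective everywhere. Their proof uses Sylvester equations, Schur complements and iterated pinching. We prove the theorem in full generality from the scalar inequality $2yz\le hz^2+y^2/h$ and the fact that the rows and columns of a contraction have length at most one. We also give short proofs that the harmonic mean is the optimal power mean and that IRLS recovers low-rank matrices at global and local linear rates, with equal or better constants.

## 1 Introduction

Nuclear norm minimization is the standard convex method for recovering a low-rank matrix from few linear measurements (Recht, Fazel and Parrilo, 2010). Given a linear map $\mathcal A:\mathbb R^{d_1\times d_2}\to\mathbb R^m$ and data $\mathcal A(X_\star)$, it solves

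$$\min_X\|X\|_*\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(X_\star).$$

IRLS methods replace the nuclear norm by

$$\mathcal J_\varepsilon(X)=\sum_{i=1}^{d}j_\varepsilon(\sigma_i(X)),\qquad j_\varepsilon(s)=\begin{cases}s,&s>\varepsilon,\\ \dfrac{s^2}{2\varepsilon}+\dfrac\varepsilon2,&0\le s\le\varepsilon,\end{cases}$$

where $d=\min(d_1,d_2)$. Each iteration minimizes a quadratic model $Q_\varepsilon(\cdot\mid X)$ of $\mathcal J_\varepsilon$ about the current iterate $X$. Descent is guaranteed if the model *majorizes* the objective, that is, if $Q_\varepsilon(Z\mid X)\ge\mathcal J_\varepsilon(Z)$ for all $Z$.

Majorization is classical for weights that act on one side of the matrix. For the harmonic mean of the left and right weights, it was established by Kümmerle, Masak and Stöger (2026), cited below as KMS. The obstacle is that the model is expressed in the singular vectors of $X$, while $\mathcal J_\varepsilon(Z)$ is expressed in those of $Z$. KMS transform the weights step by step until they are diagonal in the singular vectors of $Z$. We leave the weights unchanged and write $\mathcal J_\varepsilon(Z)$ in terms of Frobenius inner products, which can be evaluated entry by entry in the singular vectors of $X$.

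The contributions are the following.

- **An Entrywise Proof of Majorization.** Theorem 1 is the main theorem of KMS. Its complete proof, in Appendix A.1, consists of two identities and two inequalities. The same lines cover one-sided weights and all larger power means.
- **Optimality from One Test Matrix.** Theorem 2 obtains the optimality of the harmonic mean without second derivatives.
- **Shorter Proofs of the Linear Rates.** Theorem 3 recovers the global and local rates of KMS for low-rank ground truths.

**Table 1.** Tools used in the two treatments.

| Result | KMS | This paper |
|---|---|---|
| Majorization | Six lemmas on Sylvester equations, Schur complements and pinching; Wielandt's principle | A scalar inequality; row and column norms |
| Optimality | Hessians of spectral functions | One test matrix |
| Global rate | Hadamard multiplier bounds for power means | Every weight is at most $1/\varepsilon$ |
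| Local rate | Hadamard multiplier bounds; Wedin's theorem | One block matrix identity |

**Outline.** Section 2 discusses earlier work. Section 3 states the majorization results and Section 4 the rates. Section 5 concludes. The proofs are in Appendix A. Appendix B verifies a standard gradient formula and explains why the harmonic mean appears.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\circ$ for the entrywise product. Singular values are nonincreasing, with $\sigma_i=0$ for $i>d$. We set $[n]=\{1,\dots,n\}$ and $\beta_r(X)=\sum_{i>r}\sigma_i(X)$. A sum $\sum_{i,j}$ runs over $[d_1]\times[d_2]$.

## 2 Related Work

**Low-Rank IRLS.** One-sided weights are due to Fornasier, Rauhut and Ward (2011) and Mohan and Fazel (2012). Kümmerle and Sigl (2018) introduced harmonic-mean weights. KMS identify gaps in the variational argument of that paper and give the only earlier proof of Theorem 1 that we know. Our rate proofs keep the descent scheme that KMS adapted from Kümmerle, Mayrink Verdun and Stöger (2021). What changes there is the estimation of the quadratic term.

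**Smoothing by Duality.** The Huber function is a maximum of affine functions with a quadratic penalty on the slope, a basic instance of the smoothing of Nesterov (2005). We use the matrix form of this standard representation. Bertrand et al. (2019, Proposition 4) relate this smoothing of the nuclear norm to a one-sided variational formula.

**Trace Norm Bounds in Quantum Information.** The closest precedent for our argument is Lemma 5 of Temme et al. (2010), which bounds the squared trace distance by the Bures $\chi^2$-divergence. They pair a matrix with a unitary, apply a weighted Cauchy–Schwarz inequality, and use that the inverse weight is the average of a left and a right multiplication. Their setting is square and unsmoothed, with the same matrix on both sides. We use the same mechanism with a contraction in place of the unitary. The additional observation is that the dual penalty subtracts $\varepsilon$ from each inverse weight, which handles both the smoothing and the rectangular shape.

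## 3 The Quadratic Model and Its Majorization Properties

We first recall the model, then state the main theorem, and finally compare different weights.

### 3.1 Weight Operators and Basic Properties

Fix $\varepsilon>0$ and a full singular value decomposition (SVD) $X=U\operatorname{diag}(\sigma_i)V^\top$, where $U$ and $V$ are orthogonal and the diagonal matrix has size $d_1\times d_2$. Set

$$\lambda_i=\max(\sigma_i,\varepsilon),\qquad 1\le i\le\max(d_1,d_2).$$

Thus $\lambda_i\ge\varepsilon$ for all $i$, and $\lambda_i=\varepsilon$ for $i>d$.

**Definition 1 (Core Matrix, Weight Operator and Model).** A *core matrix* is a matrix $H\in\mathbb R^{d_1\times d_2}$ with positive entries and $H_{ii}=1/\lambda_i$ for $i\in[d]$. Its *weight operator* and *quadratic model* are

$$W(Z)=U\big[H\circ(U^\top ZV)\big]V^\top,$$

$$Q_\varepsilon(Z\mid X)=\mathcal J_\varepsilon(X)+\langle\nabla\mathcal J_\varepsilon(X),Z-X\rangle+\tfrac12\langle Z-X,W(Z-X)\rangle.\tag{1}$$

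The gradient in (1) is given by the standard formula

$$\nabla\mathcal J_\varepsilon(X)=U\operatorname{diag}(\sigma_i/\lambda_i)V^\top;\tag{2}$$

see Lewis (1995), or Appendix B.1 for a direct verification.

### 3.2 Majorization for Harmonic-Mean Weights

The *harmonic-mean* core matrix is

$$H_{ij}=\frac{2}{\lambda_i+\lambda_j}.\tag{3}$$

**Theorem 1 (Global Majorization; KMS, Theorem 1).** *Let $\varepsilon>0$, and let $Q_\varepsilon$ be defined by the core matrix (3). Then*

$$Q_\varepsilon(Z\mid X)\ge\mathcal J_\varepsilon(Z)\qquad\text{for all }X,Z\in\mathbb R^{d_1\times d_2}.$$

The proof is in Appendix A.1. It rests on the fact that $1/H_{ij}-\varepsilon$ is the sum of a nonnegative term depending only on the row and one depending only on the column.

### 3.3 Other Weights and Optimality of the Harmonic Mean

The *one-sided* core matrices are $H_{ij}=1/\lambda_i$ and $H_{ij}=1/\lambda_j$. The *$q$-power mean* core matrix is

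$$H_{ij}=\Big(\frac{\lambda_i^{-q}+\lambda_j^{-q}}2\Big)^{1/q},$$

with limits taken at $q=0,\pm\infty$. The choice $q=-1$ gives (3). A power mean lies between its two arguments, and it increases strictly with $q$ when they differ (Bullen, 2003, Chapter III). As in KMS, a core matrix is *admissible* if it is one-sided or a power mean with $q\ge-1$.

**Corollary 1 (Admissible Weights).** *Theorem 1 holds for every admissible core matrix.*

The next result shows that the range $q\ge-1$ cannot be enlarged.

**Theorem 2 (Optimality of the Harmonic Mean).** *Let $H$ be a core matrix with $H_{ij}=H_{ji}$ for $i,j\in[d]$. If $Q_\varepsilon(\cdot\mid X)$ majorizes $\mathcal J_\varepsilon$, then*

$$H_{ij}\ge\frac2{\lambda_i+\lambda_j}\qquad\text{for all }i,j\in[d].$$

*In particular, if $\lambda_1,\dots,\lambda_d$ are not all equal, the $q$-power mean model majorizes $\mathcal J_\varepsilon$ exactly when $q\ge-1$.*

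This contains Theorem 2 of KMS, which assumes two distinct singular values above $\varepsilon$. Corollary 1 and Theorem 2 are proved in Appendix A.2.

## 4 Linear Convergence Rates

This section applies Theorem 1 to the algorithm. Nothing in it is needed for Section 3.

### 4.1 Preliminaries

**Definition 2 (Null Space Property).** The map $\mathcal A$ has the *null space property* (NSP) of order $r$, $1\le r<d$, with constant $\eta_r\in(0,1)$ if

$$\sum_{i\le r}\sigma_i(N)\le\eta_r\sum_{i>r}\sigma_i(N)\qquad\text{for all }N\in\ker\mathcal A.$$

Call $Z$ *feasible* if $\mathcal A(Z)=\mathcal A(X_\star)$. From any feasible $X^{(0)}$ and $\varepsilon_{-1}=\infty$, the `MatrixIRLS` iteration of KMS is

$$\varepsilon_k=\min\big(\varepsilon_{k-1},\,\beta_r(X^{(k)})/d\big),\qquad X^{(k+1)}=\operatorname*{arg\,min}_{Z\text{ feasible}}Q_{\varepsilon_k}(Z\mid X^{(k)}).$$

It stops at $X^{(k)}$ if $\varepsilon_k=0$, and we set $\mathcal J_0=\|\cdot\|_*$. The objective gap and the error are

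$$g_k=\mathcal J_{\varepsilon_k}(X^{(k)})-\|X_\star\|_*,\qquad e_k=\|X^{(k)}-X_\star\|_*.$$

The rates involve the constants

$$\kappa=\frac{1-\eta_r}{1+\eta_r},\qquad\rho=\frac32+\eta_r,\qquad A=\frac\rho\kappa,\qquad C=\frac{(\kappa-1/4)^2}{2\rho}.$$

### 4.2 Global and Local Rates

**Theorem 3 (Linear Convergence).** *Let $X_\star$ have rank $r$. Suppose that $\mathcal A$ has the NSP of orders $1$ and $r$ with constants $\eta_1\le\eta_r<3/5$. The following bounds hold for all iterations that are carried out.*

*(a) For admissible core matrices, with $\mu=1-C/(\eta_1d)$,*

$$g_k\le\mu^kg_0,\qquad e_k\le A\mu^ke_0.$$

*(b) For harmonic-mean core matrices, suppose that $e_{\tilde k}\le\sigma_r(X_\star)/\big(9\max(\eta_1\sqrt d,2)\big)$ for some $\tilde k$. Then, with $\tilde\mu=1-C/(2A+3)$,*

$$g_k\le\tilde\mu^{\,k-\tilde k}g_{\tilde k},\qquad e_k\le A\tilde\mu^{\,k-\tilde k}e_{\tilde k}\qquad\text{for }k\ge\tilde k.$$

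The proof is in Appendix A.3. Part (a) is Theorem 3 of KMS with their weight-dependent factor $c_q\in[1,3]$ replaced by $1$. Part (b) implies their Theorem 5, whose contraction factor can be written as

$$1-\frac{C}{4+\big(\frac{3+\eta_r}{1-\eta_r}\big)^2A}.$$

For $\eta_r=1/10$, the guaranteed relative decrease per step improves from about $0.0037$ to about $0.0146$.

## 5 Conclusion

Harmonic-mean majorization becomes an entrywise inequality once the objective is written in dual form. No commutation between the weights and $Z$ is needed, and rectangular shapes and repeated or vanishing singular values require no separate treatment. We have not revisited the results of KMS on approximately low-rank ground truths or their counterexample for one-sided weights. Our argument relies on convexity, so it does not address their question about nonconvex rank surrogates.

## Appendix A. Proofs of Main Results

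### A.1 Proof of Theorem 1 (Global Majorization)

Let $z_{ij}$ be the entries of $U^\top ZV$.

*Step 1: The model.* The operator $W$ is self-adjoint, and $W(X)=\nabla\mathcal J_\varepsilon(X)$ by (2). Expanding (1) gives

$$2Q_\varepsilon(Z\mid X)=2\mathcal J_\varepsilon(X)-\langle X,W(X)\rangle+\langle Z,W(Z)\rangle.$$

Since $2j_\varepsilon(\sigma_i)=\lambda_i+\sigma_i^2/\lambda_i$, this reads

$$2Q_\varepsilon(Z\mid X)=\sum_{i=1}^d\lambda_i+\sum_{i,j}H_{ij}z_{ij}^2.\tag{4}$$

*Step 2: The objective.* Take an SVD $Z=\sum_{k=1}^ds_ku_kv_k^\top$ and put

$$Y=\sum_{k=1}^dt_ku_kv_k^\top,\qquad t_k=\min(s_k/\varepsilon,1).$$

Let $y_{ij}$ be the entries of $U^\top YV$. On both branches of $j_\varepsilon$ we have $2j_\varepsilon(s_k)=\varepsilon+2t_ks_k-\varepsilon t_k^2$. Summing over $k$ gives

$$2\mathcal J_\varepsilon(Z)=d\varepsilon+2\langle Y,Z\rangle-\varepsilon\|Y\|_F^2=d\varepsilon+\sum_{i,j}\big(2y_{ij}z_{ij}-\varepsilon y_{ij}^2\big).\tag{5}$$

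*Step 3: Comparison.* The matrix $(y_{ij})$ has spectral norm at most one, so each of its rows and columns has Euclidean length at most one. Apply $2yz\le hz^2+y^2/h$ with $h=H_{ij}$ to each term of (5):

$$\begin{aligned}2\mathcal J_\varepsilon(Z)-\sum_{i,j}H_{ij}z_{ij}^2&\le d\varepsilon+\sum_{i,j}\Big(\frac{\lambda_i-\varepsilon}2+\frac{\lambda_j-\varepsilon}2\Big)y_{ij}^2\\&\le d\varepsilon+\sum_{i=1}^{d_1}\frac{\lambda_i-\varepsilon}2+\sum_{j=1}^{d_2}\frac{\lambda_j-\varepsilon}2=\sum_{i=1}^d\lambda_i.\end{aligned}$$

The second inequality uses the row and column bounds together with $\lambda_i\ge\varepsilon$. The equality uses $\lambda_i=\varepsilon$ for $i>d$. By (4), this is the claim. ∎

### A.2 Proofs of Corollary 1 and Theorem 2 (Other Weights and Optimality)

Identities (4) and (5) hold for every core matrix.

**Proof of Corollary 1.** An admissible core matrix satisfies

$$1/H_{ij}-\varepsilon\le\theta(\lambda_i-\varepsilon)+(1-\theta)(\lambda_j-\varepsilon)\qquad\text{for all }i,j,$$

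with $\theta\in\{0,1\}$ in the one-sided cases and $\theta=1/2$ for power means with $q\ge-1$. Repeat Step 3 with $\theta$ and $1-\theta$ in place of the two factors $1/2$. ∎

**Proof of Theorem 2.** The case $i=j$ holds by definition. Fix distinct $i,j\in[d]$ and put $a=(\lambda_i+\lambda_j)/2$. Define $Z$ by $z_{ij}=z_{ji}=a$ and $z_{kk}=\lambda_k$ for $k\in[d]\setminus\{i,j\}$, with all other entries of $U^\top ZV$ zero.

These $d$ entries are the singular values of $Z$, and all are at least $\varepsilon$. Hence $\mathcal J_\varepsilon(Z)=\sum_{k\le d}\lambda_k$, and (4) gives

$$Q_\varepsilon(Z\mid X)-\mathcal J_\varepsilon(Z)=a(aH_{ij}-1).$$

Majorization therefore forces $H_{ij}\ge1/a$. If $\lambda_i\ne\lambda_j$, every power mean with $q<-1$ violates this bound. Corollary 1 covers $q\ge-1$. ∎

### A.3 Proof of Theorem 3 (Linear Convergence)

We use the singular value perturbation bounds of Mirsky (1960): for matrices $M,M'$ of the same size,

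$$\sum_i|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_*,\qquad\max_i|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|.\tag{6}$$

Steps 1 and 2 follow KMS and are included to keep the proof self-contained.

*Step 1: Gap, error and smoothing parameter are comparable.* Let $Z,Z'$ be feasible and $M=Z-Z'$. By (6) and the NSP,

$$\begin{aligned}\|Z'\|_*&\ge\sum_{i\le r}\big(\sigma_i(Z)-\sigma_i(M)\big)+\sum_{i>r}\big(\sigma_i(M)-\sigma_i(Z)\big)\\&\ge\|Z\|_*-2\beta_r(Z)+\kappa\|M\|_*.\end{aligned}$$

Put $\delta_k=\|X^{(k)}\|_*-\|X_\star\|_*$ and $b_k=\beta_r(X^{(k)})$. Both are at most $e_k$ by (6). Applying the last display to $X^{(k)}$ and $X_\star$ in both orders gives

$$\kappa e_k\le\delta_k,\qquad\kappa\delta_k\le\kappa e_k\le2b_k-\delta_k.$$

Thus $\delta_k\le(1+\eta_r)b_k$. Since $s\le j_\varepsilon(s)\le s+\varepsilon/2$ and $d\varepsilon_k\le b_k$, we get $\kappa e_k\le g_k\le\rho b_k$.

The function $\mathcal J_\varepsilon$ is nondecreasing in $\varepsilon$. By Corollary 1 and the definition of $X^{(k+1)}$,

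$$\mathcal J_{\varepsilon_{k+1}}(X^{(k+1)})\le Q_{\varepsilon_k}(Z\mid X^{(k)})\qquad\text{for every feasible }Z.\tag{7}$$

The choice $Z=X^{(k)}$ shows that $g_k$ is nonincreasing. Moreover $d\varepsilon_k=b_\ell$ for some $\ell\le k$, so $g_k\le g_\ell\le\rho d\varepsilon_k$. Altogether,

$$\kappa e_k\le g_k\le\rho d\varepsilon_k\le\rho e_k.\tag{8}$$

By (8), the asserted bounds on $e_k$ follow from those on $g_k$.

*Step 2: One iteration.* Fix $k$ with $\varepsilon_k>0$, so that $e_k,g_k>0$. Write $X=X^{(k)}$, $\varepsilon=\varepsilon_k$, $e=e_k$ and $N=X_\star-X$. The gradient (2) has spectral norm at most one, and $\sigma_i^2/\lambda_i\ge\sigma_i-\varepsilon/4$. Therefore

$$\langle\nabla\mathcal J_\varepsilon(X),N\rangle\le\|X_\star\|_*-\sum_{i\le d}\frac{\sigma_i^2}{\lambda_i}\le-\delta_k+\frac{d\varepsilon}4\le-\Big(\kappa-\frac14\Big)e.$$

Here $\kappa>1/4$ because $\eta_r<3/5$. For $K>0$, insert $Z=X+tN$ with $t=(\kappa-1/4)/K$ into (7). This shows that

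$$\langle N,W(N)\rangle\le Ke\quad\Longrightarrow\quad g_{k+1}\le g_k-\frac{C\rho e}{K}.\tag{9}$$

It remains to find $K$. With $\nu=\|N\|$, we have $\|N\|_F^2\le\nu e$, and the NSP of order one gives $\nu\le\eta_1e/(1+\eta_1)$.

*Step 3: The global rate.* Every entry of an admissible core matrix is at most $1/\varepsilon$. Hence

$$\langle N,W(N)\rangle\le\|N\|_F^2/\varepsilon\le\eta_1e^2/\varepsilon.$$

With $K=\eta_1e/\varepsilon$, (8) and (9) give $0\le g_{k+1}\le g_k-C\rho\varepsilon/\eta_1\le\mu g_k$. This proves (a).

*Step 4: The local rate.* Let $k\ge\tilde k$ and $s=\sigma_r(X_\star)$. By (8), the monotonicity of $g_k$ and $A<9$,

$$e\le Ae_{\tilde k}\le s/\max(\eta_1\sqrt d,2).$$

Since $\eta_1<3/5$, it follows that

$$\nu\le\tfrac38e\le\tfrac3{16}s,\qquad\nu\le s/\sqrt d.\tag{10}$$

Split $U^\top XV$ and $U^\top NV$ into blocks after the first $r$ rows and columns, so that

$$U^\top X_\star V=\begin{pmatrix}\Sigma_1+N_{11}&N_{12}\\N_{21}&\Sigma_2+N_{22}\end{pmatrix}.$$

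By (6), $\sigma_r(X)\ge s-\nu$, and the smallest singular value of $\Sigma_1+N_{11}$ is at least $s-2\nu\ge5s/8$. This block is therefore invertible. As the whole matrix has rank $r$,

$$S:=\Sigma_2+N_{22}=N_{21}(\Sigma_1+N_{11})^{-1}N_{12}.$$

Using (10), and then $e\le Ad\varepsilon$ from (8), we obtain

$$\|S\|_F^2\le\Big(\frac{8\nu}{5s}\Big)^2\nu e\le\frac{64}{25d}\cdot\frac38e^2\le\frac{e^2}d\le A\varepsilon e.$$

We now bound $\langle N,W(N)\rangle=\sum_{i,j}H_{ij}(U^\top NV)_{ij}^2$. If $\min(i,j)\le r$, then $H_{ij}\le2/\sigma_r(X)$ by (3). These entries contribute at most $2\nu e/(s-\nu)\le e$. The remaining block is $N_{22}=S-\Sigma_2$, and it contributes at most

$$\frac{2\|S\|_F^2}\varepsilon+2\sum_{i>r}\frac{\sigma_i^2}{\lambda_i}\le2Ae+2b_k\le(2A+2)e.$$

So (9) applies with $K=2A+3$. Since $\rho e\ge g_k$, it gives $g_{k+1}\le\tilde\mu g_k$, which proves (b). ∎

## Appendix B. Complementary Proofs

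### B.1 Convexity and the Gradient Formula

Both facts are standard, and we verify them for completeness. Let $Z=\sum_ks_ku_kv_k^\top$ be an SVD, let $Y$ be any matrix with $\|Y\|\le1$, and put $\tau_k=u_k^\top Yv_k$. Then $|\tau_k|\le1$ and $\sum_k\tau_k^2\le\|Y\|_F^2$. Hence

$$\langle Y,Z\rangle+\frac\varepsilon2\big(d-\|Y\|_F^2\big)\le\sum_{k=1}^d\max_{|\tau|\le1}\Big(\tau s_k+\frac\varepsilon2(1-\tau^2)\Big)=\mathcal J_\varepsilon(Z).$$

By (5), equality holds for the matrix $Y$ chosen there. Thus $\mathcal J_\varepsilon$ is a maximum of affine functions, hence convex, and $G=U\operatorname{diag}(\sigma_i/\lambda_i)V^\top$ is a subgradient at $X$.

If $\nabla\mathcal J_\varepsilon(X)$ is replaced by $G$ in (1), the argument of Appendix A.1 involves no differentiation. It gives the upper bound in

$$0\le\mathcal J_\varepsilon(Z)-\mathcal J_\varepsilon(X)-\langle G,Z-X\rangle\le\tfrac12\langle Z-X,W(Z-X)\rangle,$$

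where $W$ is the harmonic-mean operator. This proves differentiability at $X$ and formula (2). ∎

### B.2 Why the Harmonic Mean Appears

Theorem 1 can also be deduced from the classical one-sided bounds, which are the cases $\theta=0,1$ of Corollary 1. Put

$$L=U\operatorname{diag}(\lambda_1,\dots,\lambda_{d_1})U^\top,\qquad R=V\operatorname{diag}(\lambda_1,\dots,\lambda_{d_2})V^\top,\qquad\Lambda=\sum_{i\le d}\lambda_i.$$

By (4), the one-sided bounds say that, for every $M\in\mathbb R^{d_1\times d_2}$,

$$2\mathcal J_\varepsilon(LM)\le\Lambda+\langle M,LM\rangle,\qquad2\mathcal J_\varepsilon(MR)\le\Lambda+\langle M,MR\rangle.$$

Take $M=W(Z)$ with harmonic-mean weights. Comparing entries gives $Z=(LM+MR)/2$, which is the Sylvester equation from which KMS start. Convexity then yields

$$2\mathcal J_\varepsilon(Z)\le\mathcal J_\varepsilon(LM)+\mathcal J_\varepsilon(MR)\le\Lambda+\langle M,Z\rangle=2Q_\varepsilon(Z\mid X).$$

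This splitting of $Z$ is the one behind the parallel sum of Anderson and Duffin (1969). The harmonic mean inherits majorization from the two one-sided weights because the objective is convex.
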